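# Graph-Structured Sparse Recovery at the Cost of Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegde, Indyk and Schmidt showed how to recover a $d$-dimensional vector whose support forms a few light clusters in a weighted graph $G=(V,E)$. Besides matrix-vector products, each iteration of their algorithm takes time $O(|E|\log^3 d)$. We reduce this cost to $O(d)$ for every weighted graph, with the same sample complexity and error guarantee. After one linear-time pass over the graph, an iteration is therefore as cheap as one of unstructured hard thresholding. For an arbitrary matrix with the model-restricted isometry property, we obtain $O((|E|+d)\,\alpha(d))$ per iteration, where $\alpha$ is the inverse Ackermann function. Both algorithms are deterministic.

## 1. Introduction

Structure in the support of a sparse vector reduces the number of observations needed to recover it. The saving usually has a computational price. Selecting the $s$ largest of $d$ coefficients takes time $O(d)$, while selecting the best connected set of $s$ coefficients in a graph is NP-hard.

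Hegde et al. (2015), whom we abbreviate as HIS, showed that approximation makes this price moderate. Their weighted graph model covers trees, clusters and the Earth Mover Distance (EMD) model. Their algorithm performs two kinds of approximate projection in each iteration, and each projection solves a sequence of Steiner forest problems on the whole graph.

We show that the price can be reduced to a constant factor, however many edges the graph has. Section 2 states the results. Sections 3 to 5 develop the algorithms, and the appendices contain complete proofs.

**Basic notation.** Norms are Euclidean and logarithms are to base 2. The vector $z_S$ agrees with $z$ on $S\subseteq[d]$ and vanishes elsewhere. Functions on nodes or edges extend to sets by summation. In set operations, a forest $F$ stands for its node set. Its number of components is $\gamma(F)$. The letter $C$ denotes absolute constants. We charge unit time for arithmetic, comparisons, and rounding a number of magnitude $d^{O(1)}$.

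**Sparsity models.** A model is a family of supports closed under taking subsets. A matrix $X$ has the *$\delta$-RIP* on a model if $(1-\delta)\|v\|^2\le\|Xv\|^2\le(1+\delta)\|v\|^2$ whenever $\operatorname{supp}(v)$ is in the model.

## 2. Our contributions

We observe $y=X\beta+e$, where $X\in\mathbb R^{n\times d}$ and the noise $e$ is arbitrary. Let $T_X\ge n$ bound the time to multiply a vector by $X$ or $X^T$.

### 2.1. The weighted graph model

Let $G=([d],E)$ have nonnegative integer edge weights $w$. Let $1\le g\le s\le d$ and $B\ge1$. The *weighted graph model* (WGM) $\mathbb M(s,g,B)$ consists of all subsets of forests $F\subseteq G$ with at most $s$ nodes, $\gamma(F)\le g$ and $w(F)\le B$. It contains the model of HIS, who state the first two conditions as equalities.

Let $\rho\ge1$ bound the number of edges of equal weight at any node, and put
$$K=\left\lceil s\left(3+\log\rho+2\log\left(1+\frac Bs\right)\right)+g\log\frac{2d}{g}\right\rceil .\tag{1}$$
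The sample complexity in Theorem 3 of HIS is $O(K)$. Our algorithms are given $G,s,g,B$ and $\rho$.

### 2.2. Faster recovery in the WGM

HIS achieve $\|\beta-\widehat\beta\|\le C\|e\|$ in time $O(t(T_X+|E|\log^3d))$, where $t=\Theta(\log(\|\beta\|/\|e\|))$ is the number of iterations (their Theorem 12). Our main result removes the graph from the cost of an iteration.

**Theorem 1.** *Let $X$ have $n\ge CK$ rows and i.i.d. $N(0,1/n)$ entries. With probability $1-2^{-\Omega(n)}$, the following holds for all $\beta$ with support in $\mathbb M(s,g,B)$, all $e$ and all integers $t\ge1$. After preprocessing the graph in time $O(|E|+d)$, a deterministic algorithm finds $\widehat\beta$ with*
$$\|\beta-\widehat\beta\|\le C\left(2^{-t}\|\beta\|+\|e\|\right)\tag{2}$$
*in time*
$$O\big(t\,(T_X+d)\big).$$
*In additional time $O((|E|+d)\,\alpha(d)\log 2t)$, we can also ensure $\operatorname{supp}(\widehat\beta)\in\mathbb M(5s,g,5B)$.*

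The enlarged model $\mathbb M(5s,g,5B)$ is the same as in HIS. The proof uses only the RIP on an explicit model generated by $2^{O(K)}$ supports of size $O(K)$, so it also applies to matrices with fast multiplication (Section 5).

If the RIP is known only on a WGM, we still remove all three logarithms.

**Theorem 2.** *Let $X$ have the $\frac1{1200}$-RIP on $\mathbb M(15s,3g,15B)$. For all $\beta,e,t$ as above, a deterministic algorithm finds $\widehat\beta$ satisfying (2), with support in $\mathbb M(5s,g,5B)$, in time $O\big(t(T_X+(|E|+d)\,\alpha(d))\big)$.*

The RIP hypothesis printed in HIS has $g$ components, but it must be read with a multiple of $g$. Otherwise a single row of ones would satisfy it for an edgeless graph with $s=g=1$.

### 2.3. Thresholding instead of projection

We replace both projections, and their binary searches, by one call to the following primitive.

**Definition 3.** Let $\mathbb M\subseteq\mathbb H$ be models and $a\ge1$. An *$(\mathbb M,\mathbb H,a)$-oracle* receives prizes $\pi\in\mathbb R_{\ge0}^d$, and either returns some $U\in\mathbb H$ or fails. For every $S\in\mathbb M$, with $\nu(S)=\max_{W\in\mathbb H}\pi(W\setminus S)$, we require:

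- if it returns $U$, then $\pi(S\setminus U)\le a(1+\nu(S))$;
- if it fails, then $\nu(S)\ge1/a$.

Here $S$ plays the role of the true support, and $\nu(S)$ measures the noise outside it. The option to fail is what permits a running time independent of $|E|$. Either few short walks carry substantial prize, and we can list them, or many do, and this certifies that the noise is large.

### 2.4. Consequences for specific models

*Table 1. Time per iteration, excluding products with $X$. The EMD model has columns of height $h$, each with $g$ nonzeros. Earlier bounds assume polynomially bounded coefficients, and $\mu>0$ is fixed.*

| Model | Reference | Previous | Theorem 1 |
|---|---|---|---|
| Complete trees, $s\le d^{1-\mu}$ | Huang et al. (2017) | $O(d)$ | $O(d)$ |
| Graph clusters, bounded degree | HIS | $O(d\log^3d)$ | $\boldsymbol{O(d)}$ |
| EMD | HIS; Huang et al. (2017) | $O(dh\log d\cdot\min\{g,\log^2d\})$ | $\boldsymbol{O(d)}$ |
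| General WGM | HIS | $O(\lvert E\rvert\log^3d)$ | $\boldsymbol{O(d)}$ |

### 2.5. Relation to earlier work

Later algorithms for graph sparsity, such as those of Chen & Zhou (2016) and Zhou et al. (2019), call the projections of HIS. To our knowledge, these have remained the fastest projections with constant approximation factors on general graphs. Huang et al. (2017) reach linear time for complete trees, and do so without enlarging the model. Barik et al. (2017) give sample lower bounds matching HIS on particular graphs.

Our Steiner forest algorithm uses the moat growing and pruning of Goemans & Williamson (1995), with the stopping rule of HIS. Geometric phases come from Lenzen & Patt-Shamir (2014). Coupette et al. (2024) implement such phases by shortest-path forests, for problems without prizes and with polylogarithmic overhead. Edge splitting appears in Cole et al. (2001), and cluster growth by union-find in Delfosse & Nickerson (2021). We handle prizes, and do only constantly many union-find operations per edge over all phases together.

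The decreasing threshold in our recovery algorithm is a continuation method, as in Xiao & Zhang (2013) and Jiao et al. (2017). Describing supports by code lengths follows Huang et al. (2011). The principle that noise forms only small clusters is familiar from percolation-based detection (Arias-Castro & Grimmett, 2013). From HIS we also borrow the use of tree tours and the combination of size and weight into a single edge cost.

## 3. Prize-collecting Steiner forests

**Theorem 4.** *Fix $\varepsilon\le1/2$ with $1/\varepsilon$ a positive integer. Given a graph $(V,E)$, positive integer costs $c$, prizes $\pi\ge0$ and integers $g,R\ge1$, Algorithm 1 returns a forest $F$ such that*
$$\frac{c(F)}{2+2\varepsilon}+R\,(\gamma(F)-g)^++\frac13\pi(F^*\setminus F)\le(1+4\varepsilon)\,c(F^*)+\pi(F\setminus F^*)\tag{3}$$
*for every forest $F^*$ with $\gamma(F^*)\le g$. It runs in time $O\big((|V|+|E|)\min\{\alpha(|V|),\log2R\}+R\big)$.*

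After cancelling common terms, Theorem 5 of HIS has the same form. Prizes outside $F\cup F^*$ do not appear in (3), which matters because their total can be very large during recovery.

### 3.1. Moat growing in phases

Subdivide each edge $e$ into $q=4/\varepsilon^3$ *pieces* of length $c(e)/q$. Put $r_j=\varepsilon(1+\varepsilon)^j$ and $\theta_j=\sum_{i<j}r_i$. A piece is *open* in phase $j$ if its length is at most $\varepsilon r_j$.

At level $j$, the nodes of the subdivided graph are partitioned into *clusters*. Some clusters are *fresh*, and each of these has a *core* and a *balance*. A cluster is *active* if it is fresh and its balance is at least $r_j$. Phase $j$ turns level $j$ into level $j+1$.

**Algorithm 1 (PCSF-Phases).** If $|V|\le g$, return $V$ with no edges. Otherwise start with singleton clusters. Those of the original nodes $v$ are fresh, with core $\{v\}$ and balance $\pi(v)$. For $j=0,1,\dots$, while more than $g$ clusters are active and $\theta_j<R$:

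1. Contract the clusters and consider only open pieces. Let $\phi_j$ be the distance to the nearest active cluster. A cluster is *reached* if $\phi_j<r_j$. An open piece is *scanned* if it joins a reached cluster to a different cluster.
2. Run Dijkstra's algorithm from the active clusters, settling only reached clusters. This gives one tree rooted at each active cluster. The trees cover all ends of scanned pieces, and their root paths have length at most $(1+\varepsilon)r_j$.
3. Add scanned pieces that join different trees, one at a time, until none remains or only $g$ trees remain. Call the added pieces *bridges*.
4. Merge each resulting tree $T_D$ into a fresh cluster $D$. The nodes of $T_D$ are its *children*. Its core is the union of the cores of its active children. Its balance is the sum of their balances, each reduced by $r_j$. All other clusters carry over and are not fresh.

At the final level $J$, let $m$ be the maximum of $g$ and the number of active clusters. *Keep* the $m$ fresh clusters of largest balance.

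Now prune, for $j=J-1,\dots,0$. For each kept fresh cluster $D$ of level $j+1$, keep the clusters and pieces of the smallest subtree of $T_D$ containing

- all active children, and
- all children that contain an end of a kept piece from a later phase.

A kept cluster that is not fresh stays kept at level $j$. Return the kept original nodes, with the edges all of whose pieces are kept.

### 3.2. A fast implementation

Except in the last phase, every scanned piece ends up inside a cluster. The shortest-path computations of different phases therefore use disjoint sets of pieces. Their radii sum to $O(R)$, so bucket queues suffice. Appendix A gives the details and proves Theorem 4.

## 4. Thresholding in the WGM

For a graph with edge costs, let $\mathbb F(L,g)$ consist of all subsets of forests with cost at most $L$ and at most $g$ components. One run of Algorithm 1 gives the following test.

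**Lemma 5.** *Let $L,g,R$ be positive integers with $Rg\ge L$. Run Algorithm 1 with prizes $L\pi$ and $\varepsilon=1/100$. Accept its output $F$ if $c(F)\le9L/4$ and $\gamma(F)<g+2L/R$. Let $S\in\mathbb F(L,g)$ and $\nu=\max_{W\in\mathbb F(L,g)}\pi(W\setminus S)$. If $F$ is accepted, then $\pi(S\setminus F)\le4+26\nu$. Otherwise $\nu>1/100$.*

### 4.1. An oracle that stays in the WGM

Applying the test to the whole graph gives our first oracle.

**Theorem 6.** *There is an $(\mathbb M(s,g,B),\mathbb M(5s,g,5B),100)$-oracle running in time $O((|E|+d)\,\alpha(d))$.*

### 4.2. An oracle in time $O(d)$

If $d<2^7K$, the oracle simply returns $[d]$. Otherwise, let $R\ge1$ be the largest power of two with $2^{7R}K\le d$. Give each edge the length
$$\ell(e)=\left\lceil\log\big(4\rho\,(w(e)+1)^2\big)\right\rceil .$$
A *$\tau$-walk* is a walk of length less than $\tau$, possibly a single node. It is *heavy* if its node set has prize at least $\tau/(600K)$. Let $Z_\tau$ be the set of first nodes of heavy $\tau$-walks.

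Every heavy $2\tau$-walk contains a heavy $\tau$-walk, so $Z_{2\tau}$ can be found by searching near $Z_\tau$.

**Algorithm 2 (Walk-Threshold).**

1. For $\tau=1,2,4,\dots,R$, compute $Z_\tau$, and fail if $|Z_\tau|>3d\,2^{-5\tau}$.
2. Let $G'$ be the union of all heavy $R$-walks.
3. Run the test of Lemma 5 on $G'$ with costs $\ell$, cost bound $K$, component bound $g'=\lceil3K/R\rceil$ and parameter $R$. Return the nodes of $F$ if it is accepted, and fail otherwise.

**Theorem 7.** *There is a model $\mathbb H$, consisting of the subsets of $2^{O(K)}$ sets of size $O(K)$, for which this procedure is an $(\mathbb M(s,g,B),\mathbb H,600)$-oracle. After preprocessing in time $O(|E|+d)$, each call takes time $O(d)$.*

Appendix B proves the results of this section.

## 5. Application to sparse recovery

We insert the oracle into iterative hard thresholding (Blumensath & Davies, 2009) and halve the noise scale in each step. The noise level need not be known.

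**Algorithm 3 (Graph-Threshold).** If $y=0$, return $0$. Otherwise put $\widehat\beta_0=0$ and $\sigma_i=2^{1-i}\|y\|$. For $i=0,\dots,t-1$:

1. Set $z=\widehat\beta_i+X^T(y-X\widehat\beta_i)$.
2. Call the oracle with prizes $\pi(v)=16a\,z_v^2/\sigma_i^2$.
3. If it fails, return $\widehat\beta_i$. If it returns $U$, set $\widehat\beta_{i+1}=z_U$.

Finally return $\widehat\beta_t$.

**Theorem 8.** *Suppose Algorithm 3 uses an $(\mathbb M,\mathbb H,a)$-oracle, and $X$ has the $\frac1{12a}$-RIP on unions of three members of $\mathbb H$. If $\operatorname{supp}(\beta)\in\mathbb M$, the output has support in $\mathbb H$ and satisfies*
$$\|\beta-\widehat\beta\|\le2^{2-t}\|\beta\|+24a\|e\|.$$

Appendix C proves this and deduces Theorems 1 and 2.

For a dense matrix, $T_X$ is the bottleneck, so the gain is largest for fast matrices. Theorem 1.4 of Jain et al. (2022) gives a map with $O(\log N)$ rows that preserves the norms of $N\ge d$ given vectors up to a fixed small error, with probability at least $2/3$. It is a scaled product of plane rotations and coordinate projections, with
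$$T_X=O\big(d\log d+(\log N\log\log N)^2\log^3d\big).$$
Apply it to $1/4$-nets of the unit spheres of the relevant coordinate subspaces. Then $N=2^{O(K)}$, and the map has the RIP that Theorem 8 needs for the model of Theorem 7. For $K\le d^{1/2-\mu}$, recovery from $O(K)$ observations thus takes total time $O(|E|+t\,d\log d)$. The corresponding bound of HIS is $O(t(d\log d+|E|\log^3d))$.

## 6. Further remarks

The order of the sample complexity is unchanged from HIS. The $O(d)$ cost of our oracle is optimal, since it equals the cost of reading the prizes. We do not know whether the factor $\alpha(d)$ in Theorem 2 can be removed. Our constants are large, and we make no claim about speed in practice.

## A. Proof of Theorem 4

Let $S$ be the node set of $F^*$. Costs are at least 1, so $|S|\le g+c(F^*)$. The case $|V|\le g$ is immediate.

If $J=0$, then $F$ consists of the $g$ nodes of largest prize, and all other prizes are below $r_0=\varepsilon$. Since $|S\setminus F|\le|F\setminus S|+c(F^*)$, we get $\pi(S\setminus F)\le\pi(F\setminus S)+\varepsilon c(F^*)$, which implies (3).

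Assume from now on that $J\ge1$. Step 3 leaves at least $g$ fresh clusters, so the final selection is possible. It includes all active clusters of level $J$. Moreover, either $m=g$ or $\theta_J\ge R$.

### A.1. Cost of the pruned forest

Let $a_j$ count the kept active clusters of level $j$. We show that
$$c(F)\le(2+2\varepsilon)\sum_{j<J}r_j(a_j-m).\tag{4}$$

The kept clusters of level $j$, with the kept pieces of phases $j$ and later, form a forest with $m$ components. This follows by downward induction, since each pruning step expands nodes into trees. In particular $\gamma(F)\le m$.

In this forest, every cluster that is not fresh has degree at least 2. This is vacuous at level $J$. At a lower level, such a cluster either carries over, and induction applies, or is an inactive child of some $D$. In the second case its kept subtree also contains an active child, so it has a neighbor there. If it is a leaf of that subtree, then by minimality it also meets a kept piece of a later phase.

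The degrees in a forest with $m$ components satisfy $\sum(\deg-2)=-2m$. Hence
$$\sum_D(\deg D-2)\le-2m,\tag{5}$$
where $D$ ranges over the kept fresh clusters of level $j+1$.

Let such a $D$ have $k$ active children. Then $T_D$ has $k-1$ bridges. Each bridge has a reached end, so together with its two root paths it has length at most
$$r_j+\varepsilon r_j+(1+\varepsilon)r_j=2(1+\varepsilon)r_j.$$
These $k-1$ paths and at most $\deg D$ further root paths connect all required children. The kept subtree thus has length at most $(1+\varepsilon)r_j(2k-2+\deg D)$. Summing over $D$ with (5), and then over $j$, gives (4).

### A.2. Accounting for prizes

Form an auxiliary forest whose nodes are the fresh clusters of all levels, counted separately at each level. Join each one to its active children, and give a node of level $j$ the weight $r_j$. The core of a node is the set of leaves below it. A node with a parent is kept exactly when its parent is.

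By induction, $\pi(\operatorname{core}D)$ equals the balance of $D$ plus the weight of its proper descendants. Consequently:

- (i) if $D$ is active, $\pi(\operatorname{core}D)$ is at least the weight of the subtree of $D$;
- (ii) if $D$ is inactive, $\pi(\operatorname{core}D)$ is less than that weight.

Call a node *hit* if its core meets $S$, and *missed* otherwise. Let $n_j=n_j^{\rm in}+n_j^{\rm out}$ count the hit nodes of level $j$, split into kept and unkept ones.

Apply (i) to the maximal nodes among those that are kept, active and missed. Their cores are disjoint subsets of $F\setminus S$, so
$$\sum_{j<J}r_ja_j\le\sum_{j<J}r_jn_j^{\rm in}+\pi(F\setminus S).\tag{6}$$

Every element of $S\setminus F$ lies in the core of an unkept hit root $D$. Such a root is inactive, because an active node either has a parent or is kept at level $J$. The missed nodes below $D$ are active, so by (i) they have total weight at most $\pi(\operatorname{core}D\setminus S)$. By (ii), $\pi(\operatorname{core}D\cap S)$ is therefore at most the weight of the hit nodes in the tree of $D$. All of these are unkept.

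Each unkept hit node of level $J$ has an unkept hit child, so $n_J^{\rm out}\le n_{J-1}^{\rm out}$. We conclude that
$$\pi(S\setminus F)\le\sum_{j\le J}r_jn_j^{\rm out}\le3\sum_{j<J}r_jn_j^{\rm out}.\tag{7}$$

### A.3. Packing the moats

We show that
$$\sum_{j<J}r_j(n_j-g)\le(1+4\varepsilon)c(F^*).\tag{8}$$

Let $j\le J-2$. More than $g$ trees remained in phase $j$, so every scanned piece lies inside a cluster of level $j+1$. For a fresh cluster $D$ of that level, define
$$\psi_D(u)=\begin{cases}\min\{\phi_j(u),r_j\}&u\in D,\\ r_j&u\notin D,\end{cases}$$
where $\phi_j(u)$ is the distance of the level-$j$ cluster containing $u$. The *load* of a piece $uv$ in phase $j$ is $\sum_D|\psi_D(u)-\psi_D(v)|$.

At most $g$ clusters contain an entire component of the subdivided $F^*$. For every other hit $D$, some path in $F^*$ leads from the core, where $\psi_D=0$, to the outside, where $\psi_D=r_j$. The load on $F^*$ in phase $j$ is thus at least $r_j(n_{j+1}-g)$.

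Now bound the total load on an edge $e$. An open piece has zero load unless it is scanned. In that case its load is at most its length, and afterwards it lies inside a cluster. The phases in which the pieces of $e$ are open therefore contribute at most $c(e)$.

Before its pieces open, the subdivision nodes of $e$ are unreached singletons. Only the two end pieces then have load, at most $r_j$ each. These phases have $r_j<c(e)/(q\varepsilon)$, so they contribute at most
$$2\cdot\frac{1+\varepsilon}{\varepsilon}\cdot\frac{c(e)}{q\varepsilon}\le\varepsilon c(e).$$

Thus $\sum_{j\le J-2}r_j(n_{j+1}-g)\le(1+\varepsilon)c(F^*)$. Multiply by $1+\varepsilon$ and add $r_0(n_0-g)\le\varepsilon c(F^*)$ to obtain (8).

By (4) and (7), the left side of (3) is at most $\sum_{j<J}r_j(a_j-g+n_j^{\rm out})$. By (6) and (8), this is at most the right side of (3).

### A.4. Running time

The subdivided graph has size $N=O(|V|+|E|)$. We have $\theta_J=O(R)$ and $J=O(\log2R)$.

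**Records.** Create a record for each singleton, and a new one only when at least two clusters merge. There are $O(N)$ records, forming a merge forest of depth at most $J$. The current cluster of a node can be found by following parent pointers in time $O(J)$, or by union-find in amortized time $O(\alpha(|V|))$ (Tarjan, 1975).

**Activity.** A record created at level $j$ stores $x=\text{balance}+\theta_j$, with $x=0$ for subdivision nodes. Until it merges, it is active at level $i$ exactly when $x\ge\theta_{i+1}$. Consecutive values $\theta_i$ differ by at least $\varepsilon$, so a table of size $O(R)$ gives its first inactive level, if any, in constant time. One counter per level then maintains the number of active clusters without visiting them. Linear-time selection finds the $m$ final clusters.

**Scanning.** Bucket-sort the pieces by length, ignoring those too long to open in any phase. When a piece opens, append it to the lists of the clusters at its ends. When a cluster is reached, read and empty its list. When clusters merge, concatenate their lists. Each entry is read at most once.

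A phase need only start from active clusters with nonempty lists. Each of these was either just created by a merge or just received an entry. Lengths are multiples of $1/q$, so Dijkstra's algorithm with buckets (Dial, 1969) needs $O(1+r_j)$ time plus $O(1)$ operations per entry read. The bridges are the edges of a spanning forest on the trees of Step 2, truncated if necessary. A graph search over the scanned pieces finds them.

**Pruning.** Process the records in reverse order of creation. Whenever a piece is kept, mark its ends and their ancestors in the merge forest, stopping at a record already marked. The marks identify the children that meet later pieces. Each $T_D$ is then pruned in time linear in its size.

In total there are $O(N)$ cluster lookups and unions, and $O(N+R)$ other operations. ∎

## B. Proofs for Section 4

**Lemma 9.** *Let $F$ be a forest with edge costs $c$. Its nodes can be covered by*

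*(a) at most $\gamma(F)+2c(F)/\tau$ walks in $F$, each of cost less than $\tau$;*

*(b) at most $1+2c(F)/L+\gamma(F)/g$ members of $\mathbb F(L,g)$.*

*Proof.* Tour each tree, using every edge twice. For (a), group the positions of each tour by the integer part of the cost so far divided by $\tau$.

For (b), concatenate the tours. Charge $c(e)/L$ for a step along $e$ and $1/g$ for a jump to the next tree. Group positions by the integer part of the charge so far. Each group has cost less than $L$ and fewer than $g$ jumps. ∎

### B.1. Proof of Lemma 5

Put $x=c(F)/L$ and $u=R(\gamma(F)-g)^+/L$. Acceptance means $x\le9/4$ and $u<2$. Since $Rg\ge L$, we have $\gamma(F)/g\le1+u$. Lemma 9(b) then gives $\pi(F\setminus S)\le\nu(2+2x+u)$.

Apply (3) to a forest witnessing $S\in\mathbb F(L,g)$, and divide by $L$:
$$\frac{x}{2.02}+u+\frac13\pi(S\setminus F)\le1.04+\nu(2+2x+u).$$
If $F$ is accepted, this gives $\pi(S\setminus F)\le4+26\nu$. If $\nu\le1/100$, it gives $0.475x+0.99u\le1.06$, so $F$ is accepted. ∎

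### B.2. Proof of Theorem 6

Delete all edges heavier than $B$. Use Lemma 5 with
$$c(e)=10+\lceil10s\,w(e)/B\rceil,\qquad L=21s-11g,\qquad R=2L.$$
Return the nodes of $F$ if it is accepted, and fail otherwise.

Take a forest defining a member of $\mathbb M(s,g,B)$, and delete edges until it has $g$ components or no edges. At most $s-g$ edges remain, with cost at most $11(s-g)+10s=L$. Hence $\mathbb M(s,g,B)\subseteq\mathbb F(L,g)$.

Conversely, a forest of cost at most $9L/4$ has at most $9L/40\le5s-g$ edges. Its weight is at most $9LB/(40s)\le5B$. Hence $\mathbb F(9L/4,g)\subseteq\mathbb M(5s,g,5B)$.

An accepted forest has fewer than $g+1$ components, so it lies in this model. Both oracle properties now follow from Lemma 5. The time bound follows from Theorem 4, since $R=O(d)$. ∎

### B.3. Proof of Theorem 7

If $d<2^7K$, take $\mathbb H$ to be all subsets of $[d]$, and the claim is immediate. Otherwise, (1) and the choice of $R$ give
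$$s\le K,\qquad \log d\le K,\qquad gR\le K,\qquad 2^{7R}\le d/K<2^{14R}.$$

**Lengths.** At every node $v$,
$$\sum_{e\ni v}2^{-\ell(e)}\le\sum_{b\ge0}\frac1{4(b+1)^2}<\frac12 .$$
The sum of $2^{-\text{length}}$ over all walks from $v$ is therefore at most 2. It follows that at most $2^\tau$ different $\tau$-walks start at $v$. Each has at most $\tau$ nodes.

Also $\ell(e)\le3+\log\rho+2\log(1+w(e))$. By concavity, every forest $F^*$ in the definition of $\mathbb M(s,g,B)$ has $\ell(F^*)\le K$. By Lemma 9(a), it is covered by at most $g+2K/R\le3K/R$ of its own $R$-walks.

**The model $\mathbb H$.** For $\tau=1,2,4,\dots,R$, put $k_\tau=\lceil K/\tau\rceil$. Then $k_\tau\le K$ and $\tau k_\tau\le2K$. Partition $[d]$ into consecutive *$\tau$-blocks* of size $2^{7\tau}k_\tau\le d$, the last possibly smaller. There are at most $2d\,2^{-7\tau}/k_\tau$ blocks.

Let $\mathbb H$ consist of the subsets of the following sets:

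1. unions of at most $k=\lfloor12K/R\rfloor$ $R$-walks;
2. for each $\tau$, unions of $k_\tau$ $\tau$-walks whose first nodes are distinct and lie in one $\tau$-block.

Each of these sets has at most $12K$ nodes. Since $d/k\le Rd/K\le2^{15R}$, the number of sets of the first kind is at most
$$(3d\,2^R/k)^k\le2^{18Rk}=2^{O(K)}.$$
For each of the at most $K$ values of $\tau$, the number of sets of the second kind is at most
$$d\binom{2^{7\tau}k_\tau}{k_\tau}2^{\tau k_\tau}\le d\,2^{10\tau k_\tau}=2^{O(K)}.$$

By Lemma 9(a), $\mathbb H$ contains $\mathbb F(3K,6K/R)$, taken in $G$ with costs $\ell$. As $g'\le4K/R$, it contains $\mathbb M(s,g,B)$, the family $\mathbb F(K,g')$, and every accepted output.

Now fix $S\in\mathbb M(s,g,B)$ and a defining forest $F^*$.

**Failure in Step 1.** Suppose $|Z_\tau|>3d\,2^{-5\tau}$. Take a maximal family $\mathcal P$ of node-disjoint heavy $\tau$-walks. Every heavy $\tau$-walk meets a member of $\mathcal P$. So each node of $Z_\tau$ is the end of a $2\tau$-walk from the first node of some member. Hence
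$$|\mathcal P|\ge2^{-2\tau}|Z_\tau|>3d\,2^{-7\tau}.$$
At most $s\le d\,2^{-7\tau}$ members meet $S$, so more than $2d\,2^{-7\tau}$ avoid it. Some $k_\tau$ of these start in the same block. Their union lies in $\mathbb H$, avoids $S$, and has prize at least $k_\tau\tau/(600K)\ge1/600$. Thus $\nu(S)\ge1/600$.

**Step 3.** Cover $F^*$ by at most $3K/R$ of its $R$-walks, and let $S'$ be the part of $S$ on the heavy ones. The remaining walks cover $S\setminus S'$, so
$$\pi(S\setminus S')\le\frac{3K}R\cdot\frac R{600K}=\frac1{200}.$$
The heavy walks of the cover form a subforest of $F^*$ that lies in $G'$ and has at most $g'$ components. Lemma 5 therefore applies to $S'$, with $\nu\le\nu(S)+1/200$.

If $F$ is rejected, then $\nu(S)>1/200$. If it is accepted, then
$$\pi(S\setminus F)\le\tfrac1{200}+4+26\left(\nu(S)+\tfrac1{200}\right)\le5+26\nu(S).$$
This proves both oracle properties.

**Running time.** The preprocessing discards edges with $\ell(e)\ge R$, computes the remaining lengths by table lookup, and bucket-sorts the adjacency lists by length. It takes time $O(|E|+d)$. Depth-first search can then list the $\tau$-walks from a node, with their prizes, in time $O(\tau2^\tau)$.

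The set $Z_1$ is found by scanning the prizes. To find $Z_{2\tau}$, consider a heavy $2\tau$-walk, and remove the step at which its length first reaches $\tau$, if there is one. This leaves at most two $\tau$-walks covering its nodes, and one of them is heavy. So every node of $Z_{2\tau}$ is the end of a $2\tau$-walk from $Z_\tau$.

We list these ends and test all $2\tau$-walks from each. Since Step 1 has not failed at $\tau$, this takes time
$$O(\tau2^{4\tau}|Z_\tau|)=O(d\,\tau2^{-\tau}),$$
which sums to $O(d)$.

Finally, $G'$ has size $O(R2^R|Z_R|)=O(dR\,2^{-4R})$ and is built in time $O(d)$. By Theorem 4, Step 3 takes time $O(dR\,2^{-4R}\log2R+R)=O(d)$. ∎

## C. Proofs for sparse recovery

**Lemma 10.** *Let $S=\operatorname{supp}(\beta)\in\mathbb M$, and let $z=\beta+\xi$ with $\|\xi_W\|\le\eta$ for all $W\in\mathbb H$. Call an $(\mathbb M,\mathbb H,a)$-oracle with prizes $16a\,z_v^2/\sigma^2$. If it fails, then $\sigma\le4a\eta$. If it returns $U$, then $\|z_U-\beta\|\le\sigma/4+3\sqrt a\,\eta$.*

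*Proof.* Since $z=\xi$ outside $S$, we have $\nu(S)\le16a\eta^2/\sigma^2$. This gives the first claim. If $U$ is returned, it gives $\|z_{S\setminus U}\|^2\le\sigma^2/16+a\eta^2$. Now use $z_U-\beta=\xi_U+\xi_{S\setminus U}-z_{S\setminus U}$. ∎

### C.1. Proof of Theorem 8

The RIP gives
$$\|\beta\|\le\sigma_0+2\|e\|\qquad\text{and}\qquad\sigma_t\le2^{2-t}\|\beta\|+2\|e\|.\tag{9}$$
The first inequality settles the case $y=0$. Otherwise, let $\Delta_i=\|\widehat\beta_i-\beta\|$. We prove by induction that
$$\Delta_i\le\sigma_i+8\sqrt a\,\|e\|.\tag{10}$$
For $i=0$ this follows from (9).

In iteration $i$, we have $z-\beta=(I-X^TX)(\widehat\beta_i-\beta)+X^Te$. For $W\in\mathbb H$, the set $Q=W\cup\operatorname{supp}(\widehat\beta_i)\cup\operatorname{supp}(\beta)$ is a union of three members of $\mathbb H$. The corresponding columns of $X$ satisfy $\|I-X_Q^TX_Q\|\le1/(12a)$ and $\|X_Q\|\le2$ in operator norm. So Lemma 10 applies with
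$$\eta=\Delta_i/(12a)+2\|e\|.$$

If the oracle succeeds, then
$$\Delta_{i+1}\le\sigma_i/4+\Delta_i/4+6\sqrt a\,\|e\|\le\sigma_{i+1}+8\sqrt a\,\|e\|.$$
If it fails, then $\sigma_i\le\Delta_i/3+8a\|e\|$, and (10) gives $\Delta_i\le24a\|e\|$. If it never fails, combine (10) at $i=t$ with (9). ∎

### C.2. Proofs of Theorems 1 and 2

A union of three members of $\mathbb M(5s,g,5B)$ lies in $\mathbb M(15s,3g,15B)$. Theorem 2 therefore follows from Theorems 6 and 8.

For Theorem 1 we use a standard bound (Baraniuk et al., 2010). For fixed $\delta$, a matrix with i.i.d. $N(0,1/n)$ entries and $n\ge C_\delta(k+\log M+u)$ rows has the $\delta$-RIP on any $M$ prescribed supports of size at most $k$, with probability at least $1-2^{-u}$.

For the model $\mathbb H$ of Theorem 7, the triple unions lie in $2^{O(K)}$ sets of size $O(K)$. So $n\ge CK$ rows give the RIP required by Theorem 8, with probability $1-2^{-\Omega(n)}$. Theorems 7 and 8 now yield (2) and the running time.

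It remains to move the estimate into $\mathbb M(5s,g,5B)$. If $y=0$, it is already there. Otherwise, call the oracle of Theorem 6 as in Lemma 10, with $z=\widehat\beta$ and $\sigma\in\{\sigma_0,\dots,\sigma_t\}$. The lemma applies with $\eta=\|\widehat\beta-\beta\|$.

- If the oracle fails at $\sigma_0$, return $0$. By (9), the error is $O(\eta+\|e\|)$.
- Otherwise, if it returns $U$ at $\sigma_t$, return $\widehat\beta_U$. The error is $O(\sigma_t+\eta)$.
- Otherwise, bisection finds an index $i$ such that it returns some $U$ at $\sigma_i$ and fails at $\sigma_{i+1}$. Then $\sigma_i=2\sigma_{i+1}=O(\eta)$, so we return $\widehat\beta_U$ with error $O(\eta)$.

This takes $O(\log2t)$ calls. By (9), the result satisfies (2) with a larger constant. ∎
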